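# Exceptionally Regular Extensions of Tensor Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exceptionally regular tensors ($ER$-tensors) form a class that properly contains the weak $P$-tensors and is incomparable with the $R$-tensors. We ask which complementarity problems this class describes when auxiliary variables are allowed. We prove that a tensor extends to an $ER$-tensor, with all its solution sets preserved, if and only if it is an $R_0$-tensor of degree $\pm1$. The same criterion holds for $R$-tensors. For $R_0$-tensors of any other degree, not even a continuous reduction to either class exists. If the constant vector may also be transformed linearly, then exactly the same problems are described by strictly copositive tensors, by weak $P$-tensors of order at least three, and by positive definite tensors of even order at least four. In particular, an $n$-dimensional $ER$-tensor of order at least three is represented by a weak $P$-tensor of dimension $5n+2$. General matrices of degree one have no representations of polynomial size by $R$-matrices unless the polynomial hierarchy collapses.

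**Key words:** Tensor complementarity problem, exceptionally regular tensor, $R$-tensor, weak $P$-tensor, topological degree, extended formulation

**Mathematics Subject Classifications:** 90C33, 15A69, 55M25, 68Q17

## 1 Introduction

Let $\mathbb T_{m,n}$ be the space of real tensors of order $m\ge2$ and dimension $n$, and put $p=m-1$. A tensor $\mathcal A=(a_{i_1\cdots i_m})$ defines the map
$$(\mathcal Ax^p)_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
Given $q\in\mathbb R^n$, the tensor complementarity problem TCP$(q,\mathcal A)$ asks for $x$ with
$$x\ge0,\qquad \mathcal Ax^p+q\ge0,\qquad x^T(\mathcal Ax^p+q)=0.$$
We write $\mathrm{SOL}(q,\mathcal A)$ for its solution set. The case $m=2$ is the linear complementarity problem (LCP).

Solvability for every $q$ was proved for positive definite and strictly copositive tensors by Che, Qi and Wei [3], for $R$-tensors by Song and Qi [13], and for weak $P$-tensors by Ding, Luo and Qi [6]. Wang, Huang and Bai [17] introduced $ER$-tensors and proved it for them. They also showed that this class is strictly larger than that of weak $P$-tensors, and that it neither contains nor is contained in the class of $R$-tensors. Subclasses on which the $ER$ and $R$ properties agree were found in [10, 17]. Gowda [9] extended the LCP degree to $R_0$-tensors, and proved that nonzero degree implies solvability and that $R$-tensors have degree one.

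These results compare classes of tensors. A problem, however, can be written with many different tensors once auxiliary variables are allowed. This suggests the following question.

*Which complementarity problems can be written with an $ER$-tensor? Is there one among them that cannot be written with an $R$-tensor, or with a weak $P$-tensor?*

We require a single larger tensor to work for all $q$. The problems that can be so written are exactly those of degree $\pm1$, and $R$-tensors describe the same ones (Theorem 3.2). This gives a converse, up to sign and auxiliary variables, of Gowda's theorem on $R$-tensors. If the constant vector may be transformed linearly and $m\ge3$, then weak $P$-tensors also describe the same problems (Theorem 4.1).

Three lines of earlier work are close to ours.

- Adler and Verma [1] reduce an LCP with an $R$-matrix to a bimatrix game. Their game depends on $q$, and the $R$ property is a hypothesis there.
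- Von Schemde and von Stengel [12] and Govindan, Laraki and Pahl [8] show that a regular Nash equilibrium can be made unique by adding strategies exactly when its index is $+1$. We share with [8] the plan of applying Hopf's extension theorem and then realizing the resulting map by new variables. Here all solutions must be preserved, for all $q$ at once.
- The encoding of piecewise linear maps by complementarity conditions is known; see [7], and [2] for the triangular form that we use.

Section 2 collects definitions and tools. Section 3 characterizes the tensors with an $ER$-extension. Section 4 treats the smaller classes and the size of the constructions, and Section 5 concludes.

We write $[n]=\{1,\dots,n\}$, $e=(1,\dots,1)^T$, $x^{[j]}=(x_i^j)_i$ and $x^{[0]}=e$. The operations $\min$ and $[\,\cdot\,]_+$ act componentwise, and $\|\cdot\|$ is the maximum norm. We always put $F(x)=\mathcal Ax^p$. Tensors need not be symmetric, so any map whose components are forms of degree $p$ comes from a tensor of order $m$. We often specify a tensor by its map.

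## 2 Preliminaries

A vector $x$ solves TCP$(q,\mathcal A)$ exactly when $\min\{x,F(x)+q\}=0$.

**Definition 2.1** [13, 17]. Consider the equation
$$\min\{x,\ F(x)+t\,x^{[\alpha]}\}=0. \tag{2.1}$$
The tensor $\mathcal A$ is an *$R$-tensor* if (2.1) with $\alpha=0$ has no solution with $x\ne0$ and $t\ge0$. It is an *$ER$-tensor* if the same holds with $\alpha=1$. It is an *$R_0$-tensor* if (2.1) has no solution with $x\ne0$ and $t=0$.

**Definition 2.2** [3, 6, 13]. The tensor $\mathcal A$ is

- *strictly semi-positive* if $\max_i x_iF_i(x)>0$ for all nonzero $x\ge0$;
- *strictly copositive* if $x^TF(x)>0$ for all nonzero $x\ge0$;
- a *weak $P$-tensor* if $\max_i x_i^pF_i(x)>0$ for all $x\ne0$;
- *positive definite* if $x^TF(x)>0$ for all $x\ne0$.

Each of the last three properties implies the first, and the first implies both $ER$ and $R$.

We write $\deg(g,\Omega)$ for the Brouwer degree of $g$ on a bounded open set $\Omega$ with respect to $0$, and $\operatorname{ind}g$ for the local degree at the origin. We freely use homotopy invariance, additivity, and the formulas for direct products and nondegenerate zeros. We also need three classical results.

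**Theorem 2.1.**

(i) (Composition formula [5, §5].) Let $g:\mathbb R^N\to\mathbb R^N$ and $\Theta:\overline\Omega\to\mathbb R^N$ be continuous. If $g^{-1}(0)=\{0\}$ and $\Theta$ has no zero on $\partial\Omega$, then $\deg(g\circ\Theta,\Omega)=\operatorname{ind}g\cdot\deg(\Theta,\Omega)$.

(ii) (Hopf [14, §8.1].) Let $P\subset\mathbb R^n$ be compact and convex with nonempty interior. Let $g:P\to\mathbb R^n$ be continuous, with no zero on $\partial P$ and $\deg(g,\operatorname{int}P)=0$. Then $g|_{\partial P}$ has a continuous extension to $P$ without zeros.

(iii) (Stone [15].) Let $\mathcal V$ be a set of continuous real functions on a compact space, closed under $\max$ and $\min$. If a continuous function can be matched at every pair of points by a member of $\mathcal V$, then it is a uniform limit of members of $\mathcal V$.

Following [9], the *degree* of an $R_0$-tensor is $\deg\mathcal A=\operatorname{ind}\min\{x,F(x)\}$. It is multiplicative under direct sums.

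**Proposition 2.1.** Let $\mathcal A$ be an $R_0$-tensor.

(i) There is $c>0$ with $\|x\|^p\le c\|q\|$ whenever $x\in\mathrm{SOL}(q,\mathcal A)$. Moreover, $\deg(\min\{x,F(x)+q\},\Omega)=\deg\mathcal A$ for every bounded open $\Omega\supset\mathrm{SOL}(q,\mathcal A)$.

(ii) If $\mathcal A$ is an $R$-tensor or an $ER$-tensor, then $\deg\mathcal A=1$.

**Proof.** Part (i) follows from homogeneity, [9, Proposition 2.1] and the proof of [9, Theorem 3.1]. For $R$-tensors, (ii) is [9, Corollary 5.2]. For an $ER$-tensor, the homotopy $\min\{x,(1-\tau)F(x)+\tau x\}$, $0\le\tau\le1$, vanishes only at $x=0$ and ends at the identity. □

**Example 2.1.** For $\nu=2,3$, define $\mathcal K_\nu\in\mathbb T_{m,\nu}$ by $\mathcal K_\nu x^p=(2ee^T-3I)x^{[p]}$. Then $\mathcal K_2$ and $\mathcal K_3$ are $R_0$-tensors of degrees $-1$ and $-2$.

Indeed, the principal minors of $2ee^T-3I$ of sizes $1,2,3$ are $-1,-3,27$. They are nonzero, which gives the $R_0$ property. For $q=-e$ there is one nondegenerate solution for each support of size at least two, and there are no others. Summing the signs of the minors gives $-1$ for $\nu=2$ and $-3+1$ for $\nu=3$. The $3\times3$ matrix goes back to Murty [11].

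## 3 Exceptionally regular extensions

We use three notions of reformulation, listed from the weakest to the strongest.

**Definition 3.1.** Let $\mathcal A\in\mathbb T_{m,n}$, and let $\mathcal B$ be a tensor of dimension $N$.

(i) $\mathcal A$ *reduces continuously* to $\mathcal B$ if there are continuous maps $\rho:\mathbb R^n\to\mathbb R^N$ and $\sigma:\mathbb R^n\times\mathbb R^N\to\mathbb R^n$ such that $z\in\mathrm{SOL}(\rho(q),\mathcal B)$ implies $\sigma(q,z)\in\mathrm{SOL}(q,\mathcal A)$. Here $\mathcal B$ may have any order.

(ii) $\mathcal B\in\mathbb T_{m,N}$ *represents* $\mathcal A$ if there is $L\in\mathbb R^{N\times n}$ such that, for every $q$, projection onto the first $n$ coordinates maps $\mathrm{SOL}(Lq,\mathcal B)$ bijectively onto $\mathrm{SOL}(q,\mathcal A)$.

(iii) $\mathcal B$ is an *extension* of $\mathcal A$ if it represents $\mathcal A$ with $Lq=(q,0)$ and has $\mathcal A$ as its leading principal subtensor.

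Even the weakest notion is restricted by the degree.

**Theorem 3.1.** If $\mathcal A$ and $\mathcal B$ are $R_0$-tensors and $\mathcal A$ reduces continuously to $\mathcal B$, then $\deg\mathcal B$ is an integer multiple of $\deg\mathcal A$.

**Proof.** Let $B$ be the map of $\mathcal B$. For $(w,q,z)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^N$, put
$$\sigma=\sigma(q,z),\qquad \gamma(q,z)=\min\{z,B(z)+\rho(q)\},\qquad \Delta=w+F(\sigma)-F(\sigma+w),$$
and consider
$$h_\tau(w,q,z)=\big(w+\tau\min\{\sigma,F(\sigma)+q\},\ q+\tau\Delta,\ \gamma(q,z)\big),\qquad 0\le\tau\le1.$$
At a zero of $h_\tau$ we have $\gamma=0$, so $\sigma\in\mathrm{SOL}(q,\mathcal A)$. Hence $w=0$, then $\Delta=0$, and then $q=0$. Thus all zeros lie in the compact set $\{0\}\times\{0\}\times\mathrm{SOL}(\rho(0),\mathcal B)$. Let $\Omega$ be a bounded open neighbourhood of this set. The further homotopy $(w,q,\gamma(\tau q,z))$ and Proposition 2.1(i) give
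$$\deg(h_1,\Omega)=\deg(h_0,\Omega)=\deg\mathcal B.$$

On the other hand, $h_1=g\circ\Theta$, where
$$g(x,q,z)=(\min\{x,F(x)+q\},\,q,\,z),\qquad \Theta(w,q,z)=(\sigma+w,\,q+\Delta,\,\gamma(q,z)).$$
The only zero of $g$ is the origin. Replacing $F(x)+q$ by $F(x)+\tau q$ shows that $\operatorname{ind}g=\deg\mathcal A$. By Theorem 2.1(i), $\deg\mathcal B=\deg\mathcal A\cdot\deg(\Theta,\Omega)$. □

For instance, TCP$(q,\mathcal K_3)$ has a nonempty compact solution set for every $q$, yet $\mathcal K_3$ does not reduce continuously to any $ER$-tensor or $R$-tensor.

We now show that the degree is the only obstruction. The first step changes $F$ into the identity away from the origin, without creating a solution of the homogeneous problem.

**Lemma 3.1.** Let $\mathcal A$ be an $R_0$-tensor of degree one. There is a continuous map $H:\mathbb R^n_+\to\mathbb R^n$ such that $H(x)=F(x)$ for $e^Tx\le\frac12$, $H(x)=x$ for $e^Tx\ge1$, and $\min\{x,H(x)\}\ne0$ for $x\ne0$.

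**Proof.** Let $P=\{x\ge0:\frac12\le e^Tx\le1\}$. Choose $0<\varepsilon<1/(2n)$ with $\|\min\{x,F(x)\}\|>\varepsilon$ on $P$. For $x\ge0$, set
$$a=\min\{1,[3-4e^Tx]_+\},\qquad b=\min\{1,[4e^Tx-3]_+\},$$
$$H_0(x)=aF(x)+bx-(1-a-b)[\varepsilon e-x]_+.$$
Then $ab=0$, and $H_0$ has all the required properties where $e^Tx\le\frac12$ or $e^Tx\ge1$.

We claim that $\min\{x,H_0(x)\}\ne0$ on all of $\partial P$. Suppose that it vanishes at a point $x\in P$ with a zero coordinate.

- If $a>0$, then $F(x)\ge0$, and $F_i(x)=0$ whenever $x_i\ge\varepsilon$. So $\|\min\{x,F(x)\}\|\le\varepsilon$, contrary to the choice of $\varepsilon$.
- If $b>0$, take $i$ with $x_i>\varepsilon$. Then $(H_0(x))_i=bx_i>0$, which violates complementarity.
- If $a=b=0$, then $H_0(x)$ has a component equal to $-\varepsilon$, which violates feasibility.

This proves the claim.

Define $\phi(x)=\min\{x,H_0([x]_+)\}$ on $\mathbb R^n$. Its nonzero zeros lie in $\operatorname{int}P$. Deforming $H_0([x]_+)$ linearly to $[x]_+$ keeps all zeros in $\{x\ge0:e^Tx\le1\}$ and turns $\phi$ into the identity. So $\phi$ has degree one on a large ball. Near the origin, $\phi(x)=\min\{x,F([x]_+)\}$. Deforming $F([x]_+)$ linearly to $F(x)$ changes nothing on $\mathbb R^n_+$, where all zeros lie. Hence $\operatorname{ind}\phi=\deg\mathcal A=1$, and additivity gives $\deg(\phi,\operatorname{int}P)=0$.

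For $x\in\partial P$, some component of $\phi(x)$ is nonzero, and the corresponding component of $H_0(x)$ has the same sign. The linear homotopy therefore gives $\deg(H_0,\operatorname{int}P)=0$. By Theorem 2.1(ii), we can redefine $H_0$ in $\operatorname{int}P$ so that it has no zero there. Call the result $H$. Since $x>0$ in $\operatorname{int}P$, we have $\min\{x,H(x)\}\ne0$ there too. □

Next we replace $H-F$ by a map that complementarity conditions can compute. Let
$$C=[0,1]^n,\qquad C_0=\{x\in C:2e^Tx\le1\},\qquad C_1=\{x\in C:2e^Tx\ge1\}.$$

**Definition 3.2.** Let $f_j(x,s,y_1,\dots,y_{j-1})$, $j\in[k]$, be forms of degree $p$. Let $\psi(x,s,y)$ be a vector of $n$ forms of degree $p$. Define recursively
$$Y_j(x,s)=[f_j(x,s,Y_1,\dots,Y_{j-1})]_+^{1/p},\qquad\text{and put}\qquad \Psi(x)=\psi(x,1,Y(x,1)).$$
These forms are a *correction of length $k$* for $\mathcal A$ if

(a) $Y(x,1)=0$ and $\Psi(x)=0$ for $x\in C_0$;

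(b) $\min\{x,F(x)+\Psi(x)\}\ne0$ for $x\in C_1$;

(c) $F_i(x)+\Psi_i(x)>0$ whenever $x\in C$ and $x_i=1$.

**Lemma 3.2.** (i) Every $R$-tensor, and every $ER$-tensor of order $m\ge3$, has a correction of length one.

(ii) Every $R_0$-tensor of degree one has a correction.

**Proof.** Put $\mu=(2e^Tx)^p-s^p$.

(i) Let $\alpha=0$ for an $R$-tensor and $\alpha=1$ for an $ER$-tensor, so that $p-\alpha\ge1$. Take $f_1=\mu$ and $\psi=Ky_1^{p-\alpha}x^{[\alpha]}$, where $K>\max_C\|F\|$. Then (a) is clear, and (b) follows from Definition 2.1. If $x_i=1$, then $Y_1(x,1)\ge1$, which gives (c).

(ii) Set $s=1$. Let $\mathcal V$ be the smallest vector space of functions on $C$ that is closed under positive parts and contains the generators
$$[\mu-cs^p]_+,\qquad[\mu-cx_i^p]_+\qquad(c\ge0,\ i\in[n]).$$
It is closed under $\max$ and $\min$, and all its members vanish on $C_0$.

At any two points of $C\setminus C_0$, and for small $c>0$, the functions $[\mu]_+-[\mu-cs^p]_+$ and $[\mu]_+-[\mu-cx_i^p]_+$ coincide with $c$ and $cx_i^p$. Hence $\mathcal V$ takes arbitrary values at two distinct points of $C\setminus C_0$. By Theorem 2.1(iii), every continuous function on $C$ that vanishes on $C_0$ is a uniform limit of members of $\mathcal V$.

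Take $H$ from Lemma 3.1, and let $\delta=\min_{C_1}\|\min\{x,H(x)\}\|>0$. Choose $\Psi\in\mathcal V^n$ with $\|F+\Psi-H\|<\min\{1,\delta\}$ on $C$. Then (b) holds. So does (c), because $H_i(x)=1$ when $x_i=1$.

Finally, $\Psi$ is built from finitely many generators by linear combinations and positive parts. Introduce a variable $y_j$ for each generator used, with $f_j$ the form inside its bracket. Introduce one also for each further positive part, with $f_j$ the corresponding linear combination of $y_1^p,\dots,y_{j-1}^p$. Let $\psi$ consist of the linear combinations of the $y_j^p$ that give $\Psi$. Every $Y_j(\cdot,1)^p$ belongs to $\mathcal V$, so (a) holds. □

We now build the system on which both main theorems rest. Fix an $R_0$-tensor $\mathcal A$, a correction of length $k$, and $r\in\{1,2\}$ with $r\le p$. Put
$$\kappa(a,b,s)=(a+s)^{p-r}(a^r+b^r-s^r).$$
For $z=(x,u,v,y)\in\mathbb R^n\times\mathbb R^n\times\mathbb R^n\times\mathbb R^k$ and $s\in\mathbb R$, define $G(z,s)$ by
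$$\begin{aligned}
G_x&=x^{[p]}-v^{[p]}+F(v)+\psi(v,s,y),\\
G_{u_i}&=\kappa(u_i,x_i,s),\\
G_{v_i}&=\kappa(v_i,u_i,s),\\
G_{y_j}&=y_j^p-f_j(v,s,y_1,\dots,y_{j-1}).
\end{aligned}$$
All components are forms of degree $p$. For fixed $s\ge0$, consider
$$\min\{z,\ G(z,s)+(q,0)\}=0. \tag{3.1}$$
The purpose of $u$ and $v$ is to truncate $x$ at the level $s$.

**Lemma 3.3.** (i) Let $x\ge0$ and $2e^Tx\le s$. Then $z=(x,u,v,y)$ solves (3.1) if and only if
$$x\in\mathrm{SOL}(q,\mathcal A),\qquad u_i=(s^r-x_i^r)^{1/r}\ \ (i\in[n]),\qquad v=x,\qquad y=0.$$

(ii) There is $\eta>0$ with the following property. If $s\ge0$ and $\|q\|\le\eta s^p$, then $2e^Tx\le s$ for every solution $z$ of (3.1), and also for every $x\in\mathrm{SOL}(q,\mathcal A)$.

(iii) List the variables in the order $u,v,y,x$, and let $z_j$ be the first nonzero coordinate of $z\ne0$. If $z\ge0$ or $r=2$, then $z_j^pG_j(z,0)>0$.

**Proof.** For $b,s\ge0$, the equation $\min\{a,\kappa(a,b,s)\}=0$ has the unique solution $a=[s^r-b^r]_+^{1/r}$. Hence, given $x\ge0$, the rows of (3.1) belonging to $u,v,y$ hold exactly when
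$$u_i=[s^r-x_i^r]_+^{1/r},\qquad v=\min\{x,se\},\qquad y=Y(v,s). \tag{3.2}$$

(i) If $2e^Tx\le s$, then $v=x$. By (a) and homogeneity, $y=0$ and $\psi(v,s,y)=0$. Thus $G_x=F(x)$.

(ii) If $s=0$, then $q=0$ and $\mathrm{SOL}(q,\mathcal A)=\{0\}$. Also, (3.2) gives $v=0$ and $y=0$, so $G_x=x^{[p]}$ and $x=0$.

If $s>0$, we may assume by homogeneity that $s=1$. By compactness and Proposition 2.1(i), we can choose $\eta>0$ so that

- $\|\min\{x,F(x)+\Psi(x)\}\|>\eta$ on $C_1$;
- $F_i(x)+\Psi_i(x)>\eta$ whenever $x\in C$ and $x_i=1$;
- $\mathrm{SOL}(q,\mathcal A)\subset C_0$ whenever $\|q\|\le\eta$.

Let $z$ solve (3.1). If $x_i>1$, then $v\in C$ and $v_i=1$, so $G_{x_i}+q_i>0$. This violates complementarity. Therefore $x\in C$, $v=x$ and $G_x=F(x)+\Psi(x)$. The first condition on $\eta$ now excludes $x\in C_1$.

(iii) If $z_j=u_i$, then $G_j(z,0)=u_i^{p-r}(u_i^r+x_i^r)$. In every other case, $G_j(z,0)=z_j^p$. The assertion follows. □

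The last lemma lets us prescribe the leading principal subtensor.

**Lemma 3.4.** Let $B:\mathbb R^N\to\mathbb R^N$ be the map of a tensor of order $m$ that is both $ER$ and $R$. Let $x$ denote the first $n$ coordinates of $z\in\mathbb R^N$, and let $h:\mathbb R^n\to\mathbb R^n$ consist of forms of degree $p$. For all large $K$, the map
$$(z,w)\mapsto\Big(B(z)+(h(x)-h(w),0),\ K(w^{[p]}-x^{[p]})\Big)$$
is both $ER$ and $R$.

**Proof.** Otherwise, for a fixed $\alpha$ and a sequence $K\to\infty$, equation (2.1) for this map has solutions $(z,w,t)$ with $t\ge0$. By homogeneity we may take $\|(z,w)\|=1$, and we may assume that $(z,w)\to(\bar z,\bar w)$.

The last $n$ rows give $w\le x$, so $\bar z\ne0$. If $\bar z_j>0$, then the $j$th row eventually holds with equality, which shows that $t$ is bounded. We may thus assume that $t\to\bar t$. Dividing the last $n$ rows by $K$ and passing to the limit gives $\bar w=\bar x$. Then $(\bar z,\bar t)$ solves (2.1) for $B$, a contradiction. □

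**Theorem 3.2.** For $\mathcal A\in\mathbb T_{m,n}$, the following statements are equivalent.

(i) $\mathcal A$ is an $R_0$-tensor of degree $1$ or $-1$.

(ii) $\mathcal A$ has an extension that is an $ER$-tensor.

(iii) $\mathcal A$ has an extension that is an $R$-tensor.

(iv) $\mathcal A$ is an $R_0$-tensor and reduces continuously to an $ER$-tensor or an $R$-tensor.

(v) There are an extension $\mathcal B$ of $\mathcal A$ that is both $ER$ and $R$, and a matrix $E$, such that
$$\mathrm{SOL}((q,0),\mathcal B)=\{(x,Ex):x\in\mathrm{SOL}(q,\mathcal A)\}\quad\text{for all }q.$$

**Proof.** Clearly (v) implies (ii) and (iii). Each of these implies (iv), since taking $q=0$ shows that a tensor represented by an $R_0$-tensor is $R_0$. Theorem 3.1 and Proposition 2.1(ii) show that (iv) implies (i).

Assume (i). If $\deg\mathcal A=-1$, then $\mathcal A\oplus\mathcal K_2$ has degree one, and its solution set for $(q,0)$ is $\mathrm{SOL}(q,\mathcal A)\times\{0\}$. So it suffices to prove (v) when $\deg\mathcal A=1$. Take a correction from Lemma 3.2, let $r=1$, and define
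$$B_\varepsilon(z,s)=\Big(G(z,s),\ \varepsilon\big(s^p-(2e^Tx)^p\big)\Big),\qquad\varepsilon>0.$$
For the constant vector $(q,0)$, the last row forces $s=2e^Tx$. By Lemma 3.3(i), the solutions are exactly the points
$$(x,u,v,y,s)=\big(x,\ 2(e^Tx)e-x,\ x,\ 0,\ 2e^Tx\big),\qquad x\in\mathrm{SOL}(q,\mathcal A). \tag{3.3}$$

We claim that $B_\varepsilon$ is both $ER$ and $R$ for small $\varepsilon$. Otherwise, for a fixed $\alpha$ and a sequence $\varepsilon\to0$, equation (2.1) for $B_\varepsilon$ has solutions $(z,s,t)$ with $t\ge0$, $\|(z,s)\|=1$ and $(z,s)\to(\bar z,\bar s)$. Whenever $s>0$, the last row reads
$$ts^\alpha=\varepsilon\big((2e^Tx)^p-s^p\big). \tag{3.4}$$
Thus $s\le2e^Tx$ in all cases. It follows that $\bar s\le2e^T\bar x$, and so $\bar z\ne0$. There are two cases.

- If $\bar s>0$, then (3.4) gives $t\to0$. So $\bar z$ solves (3.1) with $s=\bar s$ and $q=0$. By Lemma 3.3(i) and (ii), $\bar x\in\mathrm{SOL}(0,\mathcal A)=\{0\}$. This contradicts $0<\bar s\le2e^T\bar x$.
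- If $\bar s=0$, we use $z_jG_j(z,s)=-tz_j^{1+\alpha}\le0$. In the limit, $\bar z_jG_j(\bar z,0)\le0$ for every $j$. This contradicts Lemma 3.3(iii).

This proves the claim.

Now apply Lemma 3.4 to $B_\varepsilon$ with $h(x)=F(x)-x^{[p]}$. The resulting map is $ER$ and $R$. For the constant vector $(q,0)$, its new rows force $w=x$, so its solutions are the points (3.3) with $w=x$ appended. They depend linearly on $x$.

When all variables other than $x$ vanish, the first $n$ components of the map equal $x^{[p]}+h(x)=F(x)$. Hence its tensor $\mathcal B$ can be chosen with leading principal subtensor $\mathcal A$. □

**Remark 3.1.** Lemma 3.4 with $B(x)=x^{[p]}$ and $h=F-B$ shows that *every* tensor is a principal subtensor of an $ER$-tensor of twice its dimension. So the $ER$ property does not pass to principal subtensors, contrary to Proposition 3.2(ii) in the arXiv version of [17]. Example 3.2 there, in which $a_{222}=-1$, is already a counterexample. Strict semi-positivity does pass to principal subtensors, so none of the classes of Definition 2.2 can replace $ER$ in Theorem 3.2(ii).

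**Remark 3.2.** Lemke's method with covering vector $e$ solves every LCP whose matrix is an $R$-matrix [4]. Hence, for any $R_0$-matrix of degree $\pm1$, it solves all the associated LCPs when run on one fixed larger matrix.

## 4 Representations of the solution set of TCP$(q,\mathcal A)$

If we ask only for a representation, the differences between the classes of Section 2 disappear.

**Theorem 4.1.** For $\mathcal A\in\mathbb T_{m,n}$, the following statements are equivalent.

(i) $\mathcal A$ is an $R_0$-tensor of degree $1$ or $-1$.

(ii) $\mathcal A$ is represented by an $ER$-tensor.

(iii) $\mathcal A$ is represented by an $R$-tensor.

(iv) $\mathcal A$ is represented by a strictly semi-positive tensor.

(v) $\mathcal A$ is represented by a strictly copositive tensor.

If $m\ge3$, they are also equivalent to

(vi) $\mathcal A$ is represented by a weak $P$-tensor.

If $m\ge4$ is even, they are also equivalent to

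(vii) $\mathcal A$ is represented by a positive definite tensor.

**Proof.** Each of (v)–(vii) implies (iv), and (iv) implies (ii) and (iii). Each of (ii) and (iii) implies (i), as in the proof of Theorem 3.2.

Assume (i). As before, we may suppose that $\deg\mathcal A=1$. Take a correction, let $r=\min\{2,p\}$, and take $\eta$ from Lemma 3.3. With new variables $a,b\in\mathbb R^n$, define
$$B(z,s,a,b)=\Big(G(z,s),\ \ \eta s^p-\sum_{i=1}^n(a_i^p+b_i^p),\ \ a^{[p]},\ \ b^{[p]}\Big),$$
$$Lq=\big((q,0),\ 0,\ q,\ -q\big).$$
The last three blocks of the complementarity problem hold exactly when
$$a^{[p]}=[-q]_+,\qquad b^{[p]}=[q]_+,\qquad \eta s^p=\sum_{i=1}^n|q_i|,$$
with $a,b,s\ge0$. In particular, $\|q\|\le\eta s^p$. By Lemma 3.3(i) and (ii), $B$ represents $\mathcal A$.

List the variables as $\zeta=(a,b,s,u,v,y,x)\in\mathbb R^N$, and list the rows in the same order. Let $\zeta_j$ be the first nonzero coordinate of $\zeta\ne0$. If it belongs to $a$, $b$ or $s$, then $B_j(\zeta)$ is a positive multiple of $\zeta_j^p$. Otherwise Lemma 3.3(iii) applies. Hence
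$$\zeta_j^pB_j(\zeta)>0\quad\text{if }\zeta\ge0\text{ or }m\ge3. \tag{4.1}$$
This proves (vi).

For (v), let $\Gamma=\mathbb R^N_+$. For (vii), let $\Gamma=\mathbb R^N$, and note that $p$ is then odd. In both cases, (4.1) gives $\zeta_jB_j(\zeta)>0$ at the first nonzero coordinate of every $\zeta\in\Gamma\setminus\{0\}$. Put
$$S_j=\{\zeta\in\Gamma:\|\zeta\|=1,\ \zeta_1=\dots=\zeta_{j-1}=0\}.$$
We choose $d_N,\dots,d_1>0$ in turn so that $g_j=\sum_{i\ge j}d_i\zeta_iB_i(\zeta)$ is positive on $S_j$, starting from $g_{N+1}=0$ and $S_{N+1}=\emptyset$. Suppose that $g_{j+1}>0$ on $S_{j+1}$. The function $\zeta_jB_j(\zeta)$ is nonnegative on $S_j$, and it is positive on the compact set $\{\zeta\in S_j:g_{j+1}\le0\}$. So any sufficiently large $d_j$ works.

With $D=\operatorname{diag}(d_1,\dots,d_N)$, we obtain $\zeta^TDB(\zeta)>0$ on $\Gamma\setminus\{0\}$. Replacing $(B,L)$ by $(DB,DL)$ changes no solution set. This proves (v) and (vii). □

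For a tensor with a correction of length $k$, the two constructions have dimensions $4n+k+1$ and $5n+k+1$. Lemma 3.2(i) therefore gives the following bounds.

**Corollary 4.1.** Let $\mathcal A\in\mathbb T_{m,n}$ be an $R$-tensor, or an $ER$-tensor with $m\ge3$. Then the extension in Theorem 3.2 can be taken of dimension $4n+2$, and the representations in Theorem 4.1 of dimension $5n+2$.

The constructions behind Corollary 4.1 use no degree theory. So, for $m\ge3$, the existence theorem for $ER$-tensors in [17] follows from its special case for weak $P$-tensors [6], applied in dimension $5n+2$.

**Remark 4.1.** The restrictions on $m$ in Theorem 4.1 are necessary. Positive definite tensors of odd order do not exist. For $m=2$, a weak $P$-tensor is a $P$-matrix, and $P$-matrices are characterized by unique solvability for all $q$ [4]. Hence they represent only $P$-matrices.

**Remark 4.2.** Theorem 4.1 does not extend to strictly diagonally dominant tensors, another subclass discussed in [6, 17]. If $\mathcal B$ is such a tensor and $\mathcal B_J$ is a principal subtensor, then $\mathcal B_Jz^p=0$ has no nonzero complex solution, as one sees from a coordinate of largest modulus. So each system $\mathcal B_Jz^p=-q_J$ has finitely many solutions, and $\mathrm{SOL}(q,\mathcal B)$ is finite. In contrast, the all-ones tensor has degree one, and its solution set for $q=-e$ is the whole standard simplex.

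For a general tensor of degree one, Lemma 3.2(ii) gives no bound on $k$. Our last result shows that a bound like that of Corollary 4.1 should not be expected, even for matrices.

**Theorem 4.2.** Suppose that every integer $R_0$-matrix $M$ of degree one is represented by an $R$-matrix $B$, where $B$ and $L$ are rational and have bit size bounded by a fixed polynomial in that of $M$. Then the polynomial hierarchy collapses to $\Sigma_2^{\mathrm P}$.

**Proof.** Let $\Phi$ be a Boolean formula in conjunctive normal form with $\nu$ variables. Associate $3x_i-s$ with the $i$th positive literal and $3s-3x_i$ with its negation. For a clause $T$, let $\ell_T$ be the sum of the forms associated with its literals. Define $M$ by the following rows, where $i\in[\nu]$ and $T$ runs over the clauses:
$$\begin{array}{ll}
x_i:\ x_i+2u_i-s, & u_i:\ 2x_i+u_i-s,\\
y_i:\ y_i-s+6x_i, & y_T:\ y_T-s+\ell_T,\\
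s:\ 2\sum_iy_i+2\sum_Ty_T-s. &
\end{array}$$

Consider the complementarity conditions of all rows but the last, with zero constant terms. If $s=0$, they force all variables to vanish. If $s>0$, they force
$$(x_i,u_i)\in\{(s,0),\ (s/3,s/3),\ (0,s)\}.$$
Read the first state as true and the second as false. If all pairs are in these two states and encode a satisfying assignment, then $y=0$ and the last row equals $-s$. Otherwise some component of $y$ equals $s$, and the last row is at least $s$. Hence $M$ is an $R_0$-matrix.

Now let $q$ be $1$ in the last row and $0$ elsewhere. The solutions are the origin and one point with $s=1$ for each satisfying assignment. The latter points are nondegenerate. If the assignment has $f$ false variables, then the principal minor on the support is $-(-3)^f$.

Near the origin, the last component of the minimum map is $s$. So the local degree there equals the degree of the matrix obtained from $M$ by deleting the last row and column. That matrix is strictly semi-positive, and so has degree one. Therefore
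$$\deg M=1-\sum_{\text{satisfying assignments}}(-1)^f. \tag{4.2}$$

Given formulas $\Phi_0,\Phi_1$ in the same variables, build $\Phi$ as follows. Add two unused variables, and give every variable a twin constrained to equal it. Then add one selector variable, which imposes $\Phi_1$ when true and $\Phi_0$ when false. Write $\#$ for the number of satisfying assignments. By (4.2),
$$\deg M=1-4(\#\Phi_1-\#\Phi_0).$$
Thus $\deg M=1$ if the two counts agree, and $|\deg M|\ge3$ otherwise.

By the hypothesis and Theorem 3.1, the counts agree exactly when there is a pair $(B,L)$ of polynomial size with two properties: $B$ is an $R$-matrix, and projection maps $\mathrm{SOL}(Lq,B)$ into $\mathrm{SOL}(q,M)$ for all $q$. Both properties are in coNP. Indeed, once the supports and a violated constraint have been guessed, a failure is a feasible system of weak and strict linear inequalities. So equality of the counts is in $\Sigma_2^{\mathrm P}$.

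For $0\le c\le2^\nu$, the condition "the binary value of the assignment is less than $c$" is a short formula in conjunctive normal form with exactly $c$ satisfying assignments. A $\Sigma_2^{\mathrm P}$ machine can therefore guess and verify all answers of a counting oracle, and $\mathrm P^{\#\mathrm P}\subseteq\Sigma_2^{\mathrm P}$. Toda's theorem $\mathrm{PH}\subseteq\mathrm P^{\#\mathrm P}$ [16] completes the proof. □

## 5 Conclusions

Up to auxiliary variables, exceptional regularity is the same condition as the $R$ property: each says that the tensor is $R_0$ with degree $\pm1$. Once linear changes of the constant vector are allowed, strictly copositive tensors describe the same problems. So do weak $P$-tensors for $m\ge3$, and positive definite tensors for even $m\ge4$. The $R_0$-tensors with $|\deg\mathcal A|\ge2$ give problems that are always solvable but admit no continuous reduction to any of these classes.

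Two questions about size remain. We have not determined the smallest dimension of an $ER$-extension of a general tensor of degree $\pm1$. We also do not know whether every $ER$-matrix has an $R$-extension of linear dimension, since Corollary 4.1 covers $ER$-tensors only for $m\ge3$.
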